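\documentclass[11pt,leqno,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Le}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{re}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{\tau^{\mathrm{Page}}_m}
\newcommand{\tq}{\tau^{Q}_m}
\newcommand{\pr}{\noindent\textbf{Proof:}~}
\newcommand{\prof}[1]{\medskip\noindent\textbf{Proof of #1:}~}
\newcommand{\prend}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\textbf{OPTIMALITY OF PAGE'S PROCEDURE FOR EVERY DISTRIBUTION OF THE FALSE ALARM TIME}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
The classical optimality of Page's cumulative sum (CUSUM) procedure concerns two numbers, the average run length to false alarm and the largest expected delay. We prove an exact optimality theorem for entire distributions. For independent observations with known laws and atomless likelihood ratios, prescribe a prior for the change-point and the distribution of the false alarm time, which may be defective as in monitoring at level $\alpha$. A forward recursion then yields a CUSUM rule whose worst-case stopping time is stochastically smallest among all rules with that false alarm distribution. We deduce that for \emph{every} stopping rule there is a Page rule with exactly the same false alarm distribution and no larger worst-case expected delay at \emph{any} change-point. For closed-end monitoring we identify the admissible rules and all attainable delays. In the Gaussian location model with a training sample, a single Page rule with the false alarm distribution of the ordinary CUSUM attains the best possible limit distribution for early and late changes alike. For late changes it is faster by a power of the training length.

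\vspace{4mm}
\noindent{\em Abbreviated Title:} Distributional optimality of Page's CUSUM
\end{abstract}

\section{Introduction}\label{sec1}

A monitoring procedure should stop soon after a change and rarely without one. When false alarms are measured by the average run length (ARL), the best procedure is known. Lorden (1971) showed that the CUSUM of Page (1954) asymptotically minimizes the worst-case expected delay, and Moustakides (1986) proved that it does so exactly; see also Ritov (1990).

Chu et al.\ (1996) control the probability of ever raising a false alarm instead, which leads to curved boundaries such as those of Horv\'ath et al.\ (2004). In this setting procedures have been compared through limit theorems. Aue and Horv\'ath (2004) obtained the limit distribution of the stopping time of the ordinary CUSUM. Fremdt (2014) treated later changes and Page's detector, observing that the classical theory speaks only about averages and about procedures that stop with probability one. Optimal rates of delay have since been established, see Yu et al.\ (2023), Bastian and Kutta (2025), Huang and Veeravalli (2025) and Saha and Ramdas (2026). These results leave two questions open. Does Page's construction remain exactly optimal once the ARL is abandoned? And can a procedure be optimal for the whole distribution of its stopping time?

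We answer both questions without choosing a false alarm criterion: we fix the entire distribution of the false alarm time. Theorem \ref{NP} is a Neyman--Pearson lemma for this problem. For every prior on the change-point it constructs a Page rule, with time-dependent floor and boundary, whose worst-case stopping time is stochastically smallest. The rule depends neither on a horizon nor on a cost of delay. Theorem \ref{CC} shows that any procedure whatever can be replaced by a Page rule with the same false alarm distribution, without increasing the worst-case expected delay at a single change-point. Hence nothing is lost by using Page rules under any constraint on false alarms. This covers the ARL, the level of open- or closed-end monitoring, the window probabilities of Lai (1998) and the fixed-horizon inequalities advocated by Ramdas (2026).

The closest earlier results are the following. Han et al.\ (2019) use backward induction to minimize weighted average delays under a generalized ARL constraint on a finite horizon; as they point out, their criteria differ from Lorden's. Tajer (2026) obtains Shiryaev--Roberts rules with time-dependent coefficients for the criterion of Pollak (1985) under an ARL constraint. Beiglb\"ock et al.\ (2018) show that barriers for a Wiener process, or for its distance from the running maximum, solve certain stopping problems with a prescribed law. They do not consider change-points. If the change can only occur at the start, Theorem \ref{NP} reduces to the optimality of likelihood ratio boundaries for given error spending, cf.\ Tarima and Flournoy (2022).

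We also borrow several ideas. The use of the CUSUM's reflection increments as multipliers is due to Moustakides (1986, 2008) and Ritov (1990). Boundaries with prescribed alarm probabilities appear in Margavio et al.\ (1995). The passage from weighted optima to a complete class follows the scheme of Wald (1950). The main new step is Lemma \ref{L3}, which compares the surviving paths of an arbitrary rule with those of a Page rule at all times simultaneously.

Section \ref{sec2} states the general results. Section \ref{sec3} applies them to the location model with an unknown initial mean and compares the outcome with the limit theorems of Fremdt (2014). All proofs are given in the appendix.

\section{Optimal distribution of the stopping times}\label{sec2}

Let $\F_n$, $n\ge0$, be the information available after $n$ monitoring observations, including any auxiliary randomization. Let $P$ be the distribution when no change occurs. Let $\ell_n$ be $\F_n$-measurable with $E\ell_n=1$, and assume that under $P$
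\begin{align}
&\ell_n\text{ is independent of }\F_{n-1},\tag{A1}\label{A1}\\
&\ell_n\text{ is positive and has a continuous distribution function.}\tag{A2}\label{A2}
\end{align}
If the change occurs at time $k$, the distribution $P_k$ has the density $L_{k,n}=\ell_k\cdots\ell_n$ on $\F_n$, where $L_{k,n}=1$ for $n<k$. The main example is that of independent, not necessarily identically distributed observations with likelihood ratios $\ell_n$. A change in the innovation law of an autoregression with known coefficients is another.

A \emph{stopping rule} is a stopping time $\tau$ with values in $\{1,2,\ldots,\infty\}$. Its \emph{false alarm distribution} is the sequence
\[
q=(q_n)_{n\ge0},\qquad q_n=P(\tau>n).
\]
The rule has level $\alpha$ if $\lim q_n\geq1-\alpha$. We assume throughout that $q_n>0$ for all $n$. A rule that is forced to stop at time $N+1$ is included by identifying $N+1$ with $\infty$ and taking $w_n=0$ for $n>N$ below.

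The reaction to a change at time $k$ is described by the two survival functions
\[
P_k(\tau>n)\qquad\text{and}\qquad\Pb_k(\tau>n)=\esssup P_k(\tau>n\mid\F_{k-1}),\qquad n\ge k.
\]
The second refers to the least favorable history before the change. Given arbitrary costs $w_n\in[0,\infty)$ for failing to have stopped by time $n$, the average and worst-case delays are
\[
C_k(\tau)=\sum_{n\ge k}w_nP_k(\tau>n),\qquad D_k(\tau)=\esssup\sum_{n\ge k}w_nP_k(\tau>n\mid\F_{k-1}).
\]
For $w_n\equiv1$, Lorden's criterion is $1+\sup_kD_k$ and Pollak's is $1+\sup_kC_k/q_{k-1}$. Closed-end monitoring corresponds to $w_n=0$ for $n>N$.

Next we define the procedures. Let $\rho_n,a_n,r_n\ge0$ and $b_n\in(0,\infty]$ be constants with $a_1+r_1>0$ and $\rho_n+a_n+r_n>0$. Put $Y_0=0$ and
\begin{equation}\label{rule}
Y_n=\big(\max\{\rho_nY_{n-1},a_n\}+r_n\big)\,\ell_n,\qquad T=\min\{n\ge1:Y_n\ge b_n\}.
\end{equation}
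We call $T$ a \emph{Page--Roberts rule}, since \eqref{rule} contains both the CUSUM and the Shiryaev--Roberts recursion. It is a \emph{Page rule} if $r_n\equiv0$, and it is \emph{regular} if $\rho_n\equiv1$. A regular Page rule is a CUSUM with floor $a_n$ and boundary $b_n$:
\[
Y_n=\max\{Y_{n-1},a_n\}\,\ell_n=\max_{1\le k\le n}a_kL_{k,n}.
\]
Positive factors $\rho_n$ can be removed by rescaling. The only further freedom in \eqref{rule} is therefore to restart at deterministic times, by taking $\rho_n=0$.

Now fix $q$ and weights $\pi_k,r_k\ge0$ with $\pi_1+r_1>0$. The regular rule $T=T(q,\pi,r)$ is defined by solving, for $n=1,2,\ldots$, first for $a_n$ and then for $b_n$,
\begin{equation}\label{forward}
E\big[(a_n-Y_{n-1})^+;\,T\ge n\big]=\pi_n,\qquad P(T\ge n,\ Y_n<b_n)=q_n.
\end{equation}
We take $a_n=0$ if $\pi_n=0$. Both equations can be solved (Remark \ref{reA}), and $T$ has the false alarm distribution $q$. Finally, put
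\[
R_n(\tau)=\sum_{k=1}^n\Big(\pi_k\Pb_k(\tau>n)+r_kP_k(\tau>n)\Big).
\]

\begin{Th}\label{NP}
Assume \eqref{A1} and \eqref{A2}, and let $T=T(q,\pi,r)$. Every stopping rule $\tau$ with false alarm distribution $q$ satisfies
\begin{equation}\label{main}
R_n(\tau)\ge R_n(T)\qquad\text{for all }n\ge1.
\end{equation}
If equality holds for $n=1,\ldots,N$, then $\tau$ and $T$ agree up to time $N$, that is, $\min\{\tau,N+1\}=\min\{T,N+1\}$ almost surely.
\end{Th}

If $r=0$ and $\pi$ is a prior for the change-point, then $R_n(\tau)+\sum_{k>n}\pi_k$ is the mixture of the worst-case survival functions of $\tau$. Thus \eqref{main} says that a Page rule has the stochastically smallest worst-case stopping time. If $\pi=0$ and $r$ is a prior, then $R_n(\tau)+q_n\sum_{k>n}r_k$ is the probability of $\{\tau>n\}$ in the Bayesian model, and a Shiryaev--Roberts rule is stochastically smallest.

Our second result involves no prior.

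\begin{Th}\label{CC}
Assume \eqref{A1} and \eqref{A2}, fix the costs $(w_n)$, and let $\tau$ be any stopping rule.
\begin{enumerate}[(a)]
\item There is a Page rule $T$ with the same false alarm distribution as $\tau$ such that
\[
D_k(T)\le D_k(\tau)\qquad\text{for all }k\ge1.
\]
\item There is a Page--Roberts rule $T$ with the same false alarm distribution as $\tau$ such that
\[
D_k(T)\le D_k(\tau)\quad\text{and}\quad C_k(T)\le C_k(\tau)\qquad\text{for all }k\ge1.
\]
\end{enumerate}
\end{Th}

For closed-end monitoring these classes cannot be reduced, and the attainable delays can be computed from \eqref{forward}. Call $\tau$ \emph{admissible} for a list of delays if no rule with the same false alarm distribution makes one of them smaller and none of them larger.

\begin{Th}\label{ADM}
Assume \eqref{A1} and \eqref{A2}. Let $w_n>0$ and $q_n<q_{n-1}$ for $n\le N$, and let $w_n=0$ for $n>N$.
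\begin{enumerate}[(a)]
\item A rule with false alarm distribution $q$ is admissible for $(D_k)_{k\le N}$ if and only if it agrees up to time $N$ with a Page rule. It is admissible for $(D_k,C_k)_{k\le N}$ if and only if it agrees up to time $N$ with a Page--Roberts rule.
\item Let $d_1,\ldots,d_N$ be real numbers. A rule with false alarm distribution $q$ and $D_k\le d_k$ for all $k\le N$ exists if and only if
\[
\sum_{k=1}^N\pi_kd_k\ \ge\ \sum_{n=1}^Nw_nE[Y_n;T>n]\qquad\text{for all }\pi\in(0,\infty)^N,
\]
where $Y_n$ and $T$ are those of $T(q,\pi,0)$. In particular, the attainable vectors $(d_k)$ form a convex set.
\end{enumerate}
\end{Th}

The competitor $\tau$ may even operate in a different model, with dependent data and a post-change law that depends on the change-point. Consider a filtered space with measures $P'$ and $P'_k$, where $P'_k$ has the density $L'_{k,n}=\ell'_{k,k}\cdots\ell'_{k,n}$ on $\F'_n$. Here $\ell'_{k,n}$ is positive and $\F'_n$-measurable with $E'[\ell'_{k,n}\mid\F'_{n-1}]=1$. For some $1\le K\le\infty$, assume that
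\begin{equation}
E'\big[(y-\ell'_{k,n})^+\mid\F'_{n-1}\big]\le E(y-\ell_n)^+\qquad\text{for all }y>0,\ k\le K,\ n\ge k.\tag{A3}\label{A3}
\end{equation}
This means that each new observation is at most as informative as in the first model, in the sense of Blackwell (1953).

\begin{Th}\label{BL}
Assume \eqref{A1}--\eqref{A3}. Let $\tau$ be a stopping rule of the second model, with its false alarm distribution and delays computed there. Then \eqref{main} holds for all weights that vanish for $k>K$, and Theorem \ref{CC} holds for the change-points $k\le K$.
\end{Th}

\begin{re}\label{re1}
\begin{enumerate}[a)]
\item Inequality \eqref{main} also holds if merely $P(\tau=n\mid\tau\ge n)\le1-q_n/q_{n-1}$ for all $n$. Indeed, additional independent random alarms then produce the distribution $q$ and do not increase $R_n$.
\item Theorem \ref{CC} cannot be strengthened to stochastic dominance at every change-point separately. Consider a positive shift in i.i.d.\ standard normal observations $X_n$. Let $\tau=2$ if $X_2\ge0$, let $\tau=3$ if $X_2<0\le X_1+X_2+X_3$, and let $\tau=\infty$ otherwise. Suppose that $T$ has the same false alarm distribution, $P_2(T>2)\le P_2(\tau>2)$ and $P_1(T>3)\le P_1(\tau>3)$. Two applications of the Neyman--Pearson lemma give $T=\tau$. But a rule \eqref{rule} that ignores $X_1$ at times 1 and 2 and can stop at time 2 has $\rho_2=0$, so it ignores $X_1$ at time 3 as well.
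\end{enumerate}
\end{re}

\section{An application to the location model}\label{sec3}

We turn to the model of Aue and Horv\'ath (2004) and Fremdt (2014),
\[
X_i=\mu+\varepsilon_i+\Delta\,I_{\{i\ge m+k\}},\qquad i=1,2,\ldots,
\]
with a training period of length $m$, unknown $\mu$ and $\Delta>0$. Exact optimality needs a likelihood, so we take the $\varepsilon_i$ to be i.i.d.\ standard normal. We make no claim for the general weakly dependent errors of those papers, and our rules are tuned to a given $\Delta$.

With $\Xb_j=j^{-1}\sum_{i\le j}X_i$, $\gamma\in[0,1/2)$ and $c>0$, put
\[
Q(m,n)=(m+n)(\Xb_{m+n}-\Xb_m),\qquad g(m,n)=\sqrt m\Big(1+\frac nm\Big)\Big(\frac n{m+n}\Big)^{\gamma}.
\]
The one-sided procedures compared by Fremdt (2014) are
\begin{align*}
\tq&=\min\{n\ge1:Q(m,n)\ge c\,g(m,n)\},\\
\tp&=\min\Big\{n\ge1:Q(m,n)-\min_{0\le j\le n}Q(m,j)\ge c\,g(m,n)\Big\},
\end{align*}
each with its own critical value $c$. Both are \emph{invariant}, that is, stopping times for $\F_n=\sigma(X_i-X_1:i\le m+n)$. We restrict attention to such rules.

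As in Pollak and Siegmund (1991), we pass to the recursive residuals
\[
e_n=(\Xb_{m+n}-\Xb_{m+n-1})/t_n,\qquad t_n=\big((m+n)(m+n-1)\big)^{-1/2}.
\]
They are independent of each other and of $\F_0$, and together with $\F_0$ they generate $\F_n$. They are normal with unit variance. Their mean is $0$ for $n<k$ and $\Delta(m+k-1)t_n$ for $n\ge k$. Hence, for each $\theta>0$, the alternatives with $\Delta(m+k-1)=\theta$ form a model of Section \ref{sec2}, with
\begin{equation}\label{ell}
\ell_n=\exp\big(\theta t_ne_n-\theta^2t_n^2/2\big).
\end{equation}
Since $\log L_{k,n}$ equals $\theta(\Xb_{m+n}-\Xb_{m+k-1})$ plus a function of $n$ and a function of $k$, the regular Page rules are
\begin{equation}\label{runmean}
T=\min\Big\{n\ge1:\ \Xb_{m+n}-\min_{0\le j<n}\big(\Xb_{m+j}+f_j\big)\ge z_n\Big\},
\end{equation}
where $f_0=0$ and $f_j,z_n\in(-\infty,\infty]$. This class does not depend on $\theta$. The choice $f_j=\infty$ for $j\ge1$ gives the ordinary CUSUM. The choice $f_j\equiv0$ gives the one-sided version of the detector of G\"osmann et al.\ (2021). By Remark \ref{reA}, both are optimal in the sense of Theorem \ref{NP} for every boundary and every $\theta$, with suitable weights $\pi$.

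In contrast, $\tp$ is not a Page--Roberts rule. If $u=\Xb_{m+1}-\Xb_m<0$, it stops at time 2 exactly when $\Xb_{m+2}-\Xb_{m+1}\ge(c\,g(m,2)-u)/(m+2)$. For a rule \eqref{rule} with $b_2<\infty$, the corresponding threshold either stays bounded as $u\to-\infty$ or has slope $-1$ in $u$. By Theorem \ref{ADM}, $\tp$ is inadmissible in each model \eqref{ell} and for each horizon $N\ge2$. Thus the minimum should be subtracted from the running means rather than from the partial sums $Q(m,n)$.

Theorem \ref{BL} lets us pass from fixed $\theta$ to a fixed size of change, which we now display in the notation.

\begin{Th}\label{LOC}
Let $\tau$ be any invariant rule, and fix $(w_n)$, $\Delta>0$ and $K<\infty$. There is a Page--Roberts rule $T$, based on \eqref{ell} with $\theta=\Delta(m+K-1)$, which has the same false alarm distribution as $\tau$ and satisfies
\[
D_k(T;\Delta')\le D_k(\tau;\Delta)\quad\text{and}\quad C_k(T;\Delta')\le C_k(\tau;\Delta)
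\]
for all $k\le K$ and all $\Delta'\ge(1+K/m)\Delta$. If only the first inequality is required, $T$ can be taken to be a Page rule.
\end{Th}

The scenarios of Fremdt (2014) have change-points
\begin{equation}\label{kstar}
k^*=\lfloor\lambda m^\beta\rfloor\ge1,\qquad\lambda>0,\quad0\le\beta<1.
\end{equation}
They are covered by some $K=o(m)$, for which the factor $1+K/m$ tends to one. In these scenarios we can also determine the best possible limit distribution. For real $n\ge k^*$ put
\[
x_m(n)=c\Big(\frac{m+n}n\Big)^{1/2-\gamma},\qquad y_m(n)=\Delta\Big(\frac{(m+k^*-1)(n-k^*+1)}{m+n}\Big)^{1/2},
\]
and $\psi_m=y_m-x_m$. For large $m$ the increasing function $\psi_m$ has a unique zero $A_m$. Let $B_m=1/\psi_m'(A_m)$, and let $\Phi$ be the standard normal distribution function.

\begin{Th}\label{LIM}
Fix $\Delta,c>0$ and $\gamma\in[0,1/2)$. Let $q^{(m)}$ be the false alarm distribution of $\tq$. Let $T_m$ be the Page rule $T(q^{(m)},\pi,0)$ with $\pi_k\equiv1$, based on \eqref{ell} with $\theta=m\Delta$. For a change of size $\Delta$ at any $k^*$ of the form \eqref{kstar}, and for all real $t$, the following hold as $m\to\infty$.
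\begin{enumerate}[(a)]
\item $\displaystyle P_{k^*,\Delta}\Big(\frac{T_m-A_m}{B_m}\le t\Big)\longrightarrow\Phi(t)$.
\item All invariant rules $\tau_m$ with false alarm distributions $q^{(m)}$, even those designed with knowledge of $k^*$, satisfy
\[
\limsup_{m\to\infty}P_{k^*,\Delta}\Big(\frac{\tau_m-A_m}{B_m}\le t\Big)\le\Phi(t).
\]
\end{enumerate}
Moreover, $A_m-k^*\sim(c/\Delta)^2(m/A_m)^{1-2\gamma}\to\infty$, and $B_m$ is of exact order $(A_m-k^*)^{1/2}$.
\end{Th}

\paragraph{Comparison of $T_m$, $\tq$ and $\tp$.}
By Theorem 2.1 of Fremdt (2014), each of $\tq$ and $\tp$ equals $a+O_P(\sqrt a)$. Here $a=o(m)$ solves $a-k^*=c\,m^{1/2-\gamma}a^\gamma/\Delta$, with the respective critical value $c$. Writing $\beta_0=(1/2-\gamma)/(1-\gamma)$, we obtain the following orders of delay.
\begin{center}
\begin{tabular}{c|c|c}
&$\tq$ and $\tp$&$T_m$\\\hline
early change, $\beta<\beta_0$&$m^{\beta_0}$&$m^{\beta_0}$\\
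late change, $\beta>\beta_0$&$m^{1/2-\gamma+\beta\gamma}$&$m^{(1-\beta)(1-2\gamma)}$
\end{tabular}
\end{center}
In the second row the exponent of $T_m$ is strictly smaller. For example, $\gamma=0$ and $\beta=3/4$ give $m^{1/4}$ in place of $m^{1/2}$. So $T_m$ has exactly the false alarms of the ordinary CUSUM in distribution, is asymptotically never slower, and is faster by a power of $m$ for late changes.

The rule $\tp$ does not achieve this. At a common level its critical value exceeds that of $\tq$. The resulting shift of $a$ is at least of order $m^{1/2-\gamma}a^\gamma$, which dominates $\sqrt a$. Hence $\tq<\tp$ with probability tending to one under \eqref{kstar}, although the normalized limit law of $\tp$ is stochastically smaller for late changes.

\appendix
\section{Proofs of Theorems \ref{NP}--\ref{BL}}\label{appA}

Throughout, $\tau$ is a rule with false alarm distribution $q$ in a model satisfying \eqref{A3}, and the weights vanish for $k>K$. The original model is the special case $\ell'_{k,n}=\ell_n$, $K=\infty$. We use the convention $0\cdot\infty=0$ and write
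\[
S(\tau)=\sum_{k\ge1}\big(\pi_kD_k(\tau)+r_kC_k(\tau)\big).
\]
We begin with some elementary facts about the rules \eqref{rule}.

\begin{re}\label{reA}
\begin{enumerate}[a)]
\item The function $a\mapsto E[(a-Y_{n-1})^+;T\ge n]$ is convex and nondecreasing, vanishes at $0$ and tends to infinity. It is therefore strictly increasing where it is positive, and \eqref{forward} determines $a_n$.
\item In \eqref{rule}, $Y_n$ is the product of $\ell_n$ and an independent positive integrable variable. So $Y_n$ is positive and integrable and has no atoms. Hence, for any coefficients, the second equation in \eqref{forward} has a solution $b_n\in(0,\infty]$. It determines $\{T>n\}$ up to a null set.
\item Every regular rule is of the form $T(q,\pi,r)$: define $\pi_n$ and $q_n$ by \eqref{forward}. If $\pi_n=0$, then $Y_{n-1}\ge a_n$ almost surely on $\{T\ge n\}$, and $a_n$ may be replaced by $0$.
\item If $q_n<q_{n-1}$ for $n\le N$, then a rule \eqref{rule} agrees up to time $N$ with a regular one, which is a Page rule if the given rule is. To see this, multiply $Y_n,a_n,r_n,b_n$ by constants $s_n>0$, where $s_1=1$. If $\rho_n>0$, take $s_n=s_{n-1}/\rho_n$. If $\rho_n=0$, use $b_{n-1}<\infty$ to choose $s_n$ with $s_n(a_n+r_n)=s_{n-1}b_{n-1}$. Take this number as the new floor, with no additive term. On $\{T\ge n\}$ it exceeds $s_{n-1}Y_{n-1}$, so it reproduces the restart.
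\end{enumerate}
\end{re}

The first lemma expresses the delays of $T(q,\pi,r)$ through its detector.

\begin{Le}\label{L1}
For $T=T(q,\pi,r)$ we have
\begin{equation}\label{equal}
\pi_kD_k(T)=\sum_{n\ge k}w_nE\big[(a_k-Y_{k-1})^+L_{k,n};T>n\big],
\end{equation}
as well as $R_n(T)=E[Y_n;T>n]$ and $S(T)=\sum_nw_nE[Y_n;T>n]$.
\end{Le}

\pr By \eqref{A1}, for $n\ge k$,
\[
P_k(T>n\mid\F_{k-1})=I_{\{T\ge k\}}\,\varphi_{k,n}(\max\{Y_{k-1},a_k\})
\]
with a deterministic function $\varphi_{k,n}$. It is nonincreasing because the recursion \eqref{rule} is monotone. The largest possible value $\varphi_{k,n}(a_k)$ is taken, for all $n$ at once, on the event $\{T\ge k,\,Y_{k-1}<a_k\}$. This event has positive probability if $\pi_k>0$. Thus, by \eqref{forward},
\[
E\big[(a_k-Y_{k-1})^+L_{k,n};T>n\big]=\pi_k\varphi_{k,n}(a_k)=\pi_k\Pb_k(T>n),
\]
and $\pi_kD_k(T)=\pi_k\sum_{n\ge k}w_n\varphi_{k,n}(a_k)$. This proves \eqref{equal}. The other claims follow from
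\[
Y_n=\sum_{k=1}^n\big((a_k-Y_{k-1})^++r_k\big)L_{k,n},
\]
which is obtained by iterating \eqref{rule}.\prend

Next we attach a detector to the competitor $\tau$. Its floors are adjusted to $\tau$ so as to produce the same weights $\pi_k$. Put $Y'_0=0$. Given $Y'_{n-1}$, choose $a'_n$ such that
\begin{equation}\label{aprime}
E'\big[(a'_n-Y'_{n-1})^+;\tau\ge n\big]=\pi_n,
\end{equation}
with $a'_n=0$ if $\pi_n=0$. Then put
\[
\xi_n=(a'_n-Y'_{n-1})^++r_n,\qquad Z'_n=Y'_{n-1}+\xi_n,\qquad Y'_n=\sum_{k=1}^n\xi_kL'_{k,n}.
\]
Note that $\xi_n$ and $Z'_n$ are $\F'_{n-1}$-measurable, $Z'_n>0$, and $\xi_k=0$ for $k>K$.

\begin{Le}\label{L2}
$R_n(\tau)\ge E'[Y'_n;\tau>n]$ and $S(\tau)\ge\sum_nw_nE'[Y'_n;\tau>n]$.
\end{Le}

\pr Conditioning the $k$th term on $\F'_{k-1}$ gives
\begin{align*}
E'[Y'_n;\tau>n]={}&\sum_{k=1}^nE'\big[(a'_k-Y'_{k-1})^+P'_k(\tau>n\mid\F'_{k-1});\tau\ge k\big]\\
&+\sum_{k=1}^nr_kP'_k(\tau>n).
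\end{align*}
Bound the conditional probability by its essential supremum and use \eqref{aprime}. For the second claim, multiply by $w_n$ and sum over $n$ before taking essential suprema.\prend

The following comparison is the central step.

\begin{Le}\label{L3}
For all $n\ge1$,
\begin{equation}\label{key}
E'[Y'_n;\tau>n]\ge E[Y_n;T>n].
\end{equation}
In the original model the inequality is strict at the first $n$ for which $\{\tau>n\}$ and $\{T>n\}$ differ by more than a null set.
\end{Le}

\pr Put $Z_n=\max\{Y_{n-1},a_n\}+r_n$. For real $y$ define
\begin{align*}
J_n(y)&=E[(y-Z_n)^+;T\ge n],\\
M_n(y)&=E[(y-Y_n)^+;T\ge n],\\
H_n(y)&=E[(y-Y_n)^+;T>n].
\end{align*}
Define $J'_n,M'_n,H'_n$ in the same way from $Z'_n$, $Y'_n$ and $\tau$. We show by induction that $H'_n\le H_n$. For $n=0$ both functions equal $y^+$. Assume that $H'_{n-1}\le H_{n-1}$.

\emph{Step 1: the floor.} The quantity $(x-\max\{Y,a\})^+$ equals $(x-Y)^+-(a-Y)^+$ if $x\ge a$, and it vanishes if $x\le a$. Since $H_{n-1}(a_n)=H'_{n-1}(a'_n)=\pi_n$ and both functions are nondecreasing, we get
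\[
J'_n(y)=\big(H'_{n-1}(y-r_n)-\pi_n\big)^+\le\big(H_{n-1}(y-r_n)-\pi_n\big)^+=J_n(y).
\]

\emph{Step 2: the new observation.} We have $Y'_n=Z'_n\sum_{k\le n}\omega_k\ell'_{k,n}$ with $\omega_k=\xi_kL'_{k,n-1}/Z'_n$. The $\omega_k$ are nonnegative and $\F'_{n-1}$-measurable, sum to one, and vanish for $k>K$. By convexity,
\[
(y-Y'_n)^+\le\sum_{k\le n}\omega_k\,(y-Z'_n\ell'_{k,n})^+.
\]
Condition on $\F'_{n-1}$ and apply \eqref{A3} at the $\F'_{n-1}$-measurable point $y/Z'_n$. This is permitted because both sides of \eqref{A3} are Lipschitz in $y$. With $\nu_n$ denoting the law of $\ell_n$, we obtain
\[
M'_n(y)\le\int xJ'_n(y/x)\,\nu_n(dx)\le\int xJ_n(y/x)\,\nu_n(dx)=M_n(y).
\]
The last equality uses \eqref{A1}.

\emph{Step 3: the alarm.} For $y\le b_n$, the variable $(y-Y_n)^+$ vanishes on $\{T=n\}$. Hence
\[
H'_n(y)\le M'_n(y)\le M_n(y)=H_n(y).
\]
For $y>b_n$, use that $H'_n$ has slope at most $P'(\tau>n)=q_n$ and that $Y_n<b_n$ on $\{T>n\}$:
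\[
H'_n(y)\le H'_n(b_n)+q_n(y-b_n)\le H_n(b_n)+q_n(y-b_n)=H_n(y).
\]
This completes the induction.

It follows that
\[
E'[\min\{Y'_n,y\};\tau>n]=q_ny-H'_n(y)\ge q_ny-H_n(y)=E[\min\{Y_n,y\};T>n],
\]
and $y\to\infty$ gives \eqref{key}.

Finally, suppose that in the original model the survival events first differ at time $n$. Then $a'_j=a_j$ and $Y'_j=Y_j$ for $j\le n$. The events $\{\tau>n,\,T=n\}$ and $\{T>n,\,\tau=n\}$ have the same positive probability. On the first we have $Y_n\ge b_n$, and on the second $Y_n<b_n$. So \eqref{key} is strict.\prend

\prof{Theorem \ref{NP} and of the first claim of Theorem \ref{BL}}
Combine Lemmas \ref{L1}--\ref{L3}.\prend

The same lemmas show that
\begin{equation}\label{S}
S(\tau)\ge S\big(T(q,\pi,r)\big).
\end{equation}
In the setting of Theorem \ref{ADM}, equality in \eqref{S} forces the two rules to agree up to time $N$.

To deduce Theorem \ref{CC}, we look for weights for which \eqref{S} holds term by term. This needs a compactness property. Write $D^N_k$ and $C^N_k$ for the delays with the truncated costs $w_nI_{\{n\le N\}}$.

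\begin{Le}\label{L4}
Let $T^1,T^2,\ldots$ be Page--Roberts rules with false alarm distribution $q$.
\begin{enumerate}[a)]
\item Let $T$ be another such rule, and suppose that $(\rho^j_n,a^j_n,r^j_n)\to(\rho_n,a_n,r_n)$ for $n\le N$. Then $I_{\{T^j>n\}}\to I_{\{T>n\}}$ in $P$-probability for $n\le N$.
\item If the $T^j$ are regular, there is a Page--Roberts rule $T$ with false alarm distribution $q$ such that, along a subsequence and for all $k$ and $N$,
\[
D^N_k(T)\le\liminf_jD^N_k(T^j),\qquad C^N_k(T)=\lim_jC^N_k(T^j).
\]
If all $T^j$ are Page rules, so is $T$.
\end{enumerate}
\end{Le}

\pr a) Clearly $Y^j_n\to Y_n$ pointwise. Assume the claim for $n-1$. Every subsequence has a further subsequence along which $b^j_n\to b^*\in[0,\infty]$. Since $P(Y_n=b^*)=0$, along it $I_{\{T^j>n\}}$ converges in probability to the indicator of $\{T\ge n,\,Y_n<b^*\}$. This event has probability $q_n$, and it contains or is contained in $\{T>n\}$. So the two events agree almost surely.

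b) For a regular rule put $s_0=0$ and $s_n=\sum_{i\le n}(a_i+r_i)$. The process $Y_n/s_n$, $n\geq1$, satisfies \eqref{rule} with the coefficients $(s_{n-1},a_n,r_n)/s_n$. These sum to one, and the first of them vanishes for $n=1$. Normalize each $T^j$ in this way, and pass to a diagonal subsequence along which all coefficients converge. The limits are permitted coefficients in \eqref{rule}. Choose the boundary by Remark \ref{reA} b), and call the resulting rule $T$.

By a) and dominated convergence, $P_k(B\cap\{T^j>n\})\to P_k(B\cap\{T>n\})$ for $n\ge k$ and $B\in\F_{k-1}$. Taking the whole space for $B$ gives the claim on $C^N_k$. For general $B$ we get
\[
\sum_{n=k}^Nw_nP_k(B\cap\{T>n\})\le P(B)\liminf_jD^N_k(T^j),
\]
which is the claim on $D^N_k$.\prend

Fix $N$ and let $N'=\min\{K,N\}$. For Theorem \ref{CC} (a), let $v=(\pi_k)_{k\le N'}$. For part (b), let $v=(\pi_k,r_k)_{k\le N'}$. In both cases $v$ ranges over $(0,\infty)^p$, with $p=N'$ or $p=2N'$, and all other weights are zero. Write $T_v=T(q,\pi,r)$. Let $G(v)\in\mathbb R^p$ be the matching vector of delays $D^N_k(T_v)$, respectively $(D^N_k(T_v),C^N_k(T_v))$, and put $h(v)=\ip v{G(v)}$.

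\begin{Le}\label{L5}
Let $d\in\mathbb R^p$ satisfy $\ip vd\ge h(v)$ for all $v\in(0,\infty)^p$. Then for every $\epsilon>0$ there is a $v$ with $G_i(v)\le d_i+\epsilon$ for $i=1,\ldots,p$.
\end{Le}

\pr We first show that $G$ is continuous. Let $v^j\to v$, and suppose that $a^j_i\to a_i$ for $i<n$. By Lemma \ref{L4} a) and bounded convergence, the nondecreasing functions $a\mapsto E[(a-Y^j_{n-1})^+;T_{v^j}\ge n]$ converge pointwise to the corresponding function for $v$. If $n\le N'$, the limit is strictly increasing near $a_n$, so $a^j_n\to a_n$. If $n>N'$, all these floors are zero. By induction all floors converge. Continuity of $G$ now follows from Lemma \ref{L4} a), \eqref{equal} and dominated convergence.

Next apply \eqref{S}, with truncated costs and weights $u$, to the competitor $T_v$. This gives $h(u)\le\ip u{G(v)}$. Using this also with $u$ and $v$ interchanged, we find
\[
\ip{u-v}{G(u)}\le h(u)-h(v)\le\ip{u-v}{G(v)}.
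\]
Since $G$ is continuous, $h$ is differentiable with gradient $G$.

On the open simplex $\{v\in(0,\infty)^p:\sum_iv_i=1\}$ the function $h$ is bounded. Therefore
\[
h(v)-\ip vd+\frac\epsilon p\sum_{i=1}^p\log v_i
\]
attains its maximum there, at a point $v$ say. With a Lagrange multiplier $\eta$,
\[
G_i(v)-d_i+\frac\epsilon{p\,v_i}=\eta\qquad\text{for all }i.
\]
Multiplying by $v_i$ and summing gives $\eta=h(v)-\ip vd+\epsilon\le\epsilon$. Hence $G_i(v)-d_i\le\epsilon$ for all $i$.\prend

\prof{Theorem \ref{CC} and of the second claim of Theorem \ref{BL}}
For each $N$, let $d$ be the vector of truncated delays of $\tau$. By \eqref{S} it satisfies the hypothesis of Lemma \ref{L5}. So there is a regular rule $T^N$ with false alarm distribution $q$ and
\[
D^N_k(T^N)\le D_k(\tau)+1/N\qquad\text{for }k\le\min\{K,N\}.
\]
In part (a), $T^N$ is a Page rule. In part (b), it also satisfies the same bound with $C$ in place of $D$. Let $T$ be the limit rule from Lemma \ref{L4} b). Truncated delays increase with the truncation point. Hence $D^{N_0}_k(T)\le D_k(\tau)$ for every $N_0$ and every $k\le K$, and likewise for $C_k$ in part (b). Let $N_0\to\infty$.\prend

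\prof{Theorem \ref{ADM}}
(a) Let $T$ be a Page rule whose false alarm distribution agrees with $q$ up to time $N$. By Remark \ref{reA} c) and d), it agrees up to time $N$ with some $T(q,\pi,0)$. Suppose that $\tau$ has false alarm distribution $q$ and $D_k(\tau)\le D_k(T)$ for $k\le N$. Then equality holds in \eqref{S}, so $\tau$ agrees with $T$ up to time $N$ and has the same delays. Thus $T$ is admissible.

Conversely, let $\tau$ be admissible. The Page rule from Theorem \ref{CC} (a) then has the same delays as $\tau$. By what we have just shown, the two rules agree up to time $N$. The argument for Page--Roberts rules is the same, with Theorem \ref{CC} (b).

(b) By Lemma \ref{L1}, the right-hand side of the condition equals $h(\pi)$. Necessity follows from \eqref{S}. For sufficiency, apply Lemma \ref{L5} with $\epsilon=1/j$ and then Lemma \ref{L4} b).\prend

\section{Proofs of Theorems \ref{LOC} and \ref{LIM}}\label{appB}

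\prof{Theorem \ref{LOC}}
Take \eqref{ell} with $\theta=\Delta(m+K-1)$ as the first model, and changes of fixed size $\Delta$ as the second. Then $\ell'_{k,n}=\exp(se_n-s^2/2)$ with $s=\Delta(m+k-1)t_n$, and $s\le\theta t_n$ for $k\le K$. Under $P$, the variable $\ell_n$ is therefore distributed as the product of $\ell'_{k,n}$ and an independent factor with mean one. So \eqref{A3} follows from Jensen's inequality. Theorem \ref{BL} gives a rule $T$ whose delays in the first model are at most those of $\tau$ in the second, for $k\le K$.

The rule $T$ is nonincreasing in every $e_n$. If $\Delta'\ge(1+K/m)\Delta$, then $\Delta'(m+k-1)\ge\theta$. Passing from the first model to a change of size $\Delta'$ thus shifts $e_k,e_{k+1},\ldots$ upwards and leaves the law on $\F_{k-1}$ unchanged. This cannot increase $D_k(T)$ or $C_k(T)$.\prend

For Theorem \ref{LIM} we need a lower bound on the false alarm probabilities of the ordinary CUSUM. We drop the index $m$ from $x_m$, $y_m$ and $\psi_m$, and use the formula for $x(n)$ for all $n\ge1$.

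\begin{Le}\label{L6}
There is a constant $c_0=c_0(c)>0$ such that
\[
P(\tq=n)\ge c_0\,m^{-2}e^{-x(n)^2/2}\qquad\text{for }2\le n\le m.
\]
\end{Le}

\pr Under $P$, $Q(m,n)$ is centered normal with variance $n(m+n)/m$. The level $c\,g(m,n)$ lies $x(n)$ standard deviations above zero. The bridge $V_j=Q(m,j)-(j/n)Q(m,n)$, $0\le j\le n$, is uncorrelated with $Q(m,n)$ and hence independent of it. Its increments are exchangeable and sum to zero. Almost surely, exactly one of their $n$ cyclic shifts has only nonpositive partial sums. Hence $P(\max_jV_j\le0)=1/n$, which is the classical cycle lemma.

The ratio $g(m,j)/j=m^{-1/2}(1+m/j)^{1-\gamma}$ decreases in $j$, and
\[
\frac{g(m,n-1)/(n-1)}{g(m,n)/n}=\Big(1+\frac m{(n-1)(m+n)}\Big)^{1-\gamma}\ge\Big(1+\frac1{2m}\Big)^{1/2}\ge1+\frac1{5m}.
\]
Suppose that $\max_jV_j\le0$ and $1\le Q(m,n)/(c\,g(m,n))<1+1/(5m)$. Then $Q(m,j)/j\le Q(m,n)/n<c\,g(m,j)/j$ for $1\le j<n$, so $\tq=n$. Consequently
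\[
P(\tq=n)\ge\frac1n\cdot\frac{x(n)}{5m}\,\Phi'\Big(x(n)\Big(1+\frac1{5m}\Big)\Big).
\]
The claim follows because $c^2\le x(n)^2\le c^2(m+1)$.\prend

\prof{Theorem \ref{LIM}}
Write $k=k^*$. We first study the normalizing sequences. For large $m$ we have $\psi(k)<0$, because $y(k)\le\Delta$ and $x(k)\to\infty$. At the point $k+m^{2/3}$ we have $y\sim\Delta m^{1/3}$ and $x=O(m^{1/6})$. Hence $k<A_m<k+m^{2/3}$. With $\delta=A_m-k+1$ it follows that
\[
\Delta\sqrt\delta\sim y(A_m)=x(A_m)\sim c\,(m/A_m)^{1/2-\gamma},
\]
and these quantities grow at least like a positive power of $m$. Next,
\[
\psi'(n)=\frac{(m+k-1)\,y(n)}{2(n-k+1)(m+n)}+\frac{(1/2-\gamma)\,m\,x(n)}{n(m+n)}.
\]
Since $\delta\le A_m$, this shows that $B_m$ is of exact order $\sqrt\delta$, and that $\psi'(n)\sim\psi'(A_m)$ uniformly for $|n-A_m|=O(\sqrt\delta)$. This proves the last assertion of the theorem.

From now on let $n=\lfloor A_m+tB_m\rfloor$, $x=x(n)$ and $y=y(n)$. For large $m$ we have $\max\{2,k\}\le n\le m$, and
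\begin{equation}\label{xy}
y-x\longrightarrow t,\qquad(\log m)/x\longrightarrow0.
\end{equation}

(b) Since $x(\cdot)$ decreases,
\[
P(\tau_m\le n)=P(\tq\le n)\le n\,\Phi(-x)\le\Phi(-x+\epsilon_m)
\]
for large $m$, where $\epsilon_m=2(\log m)/x\to0$. The last step uses $\Phi(-x+\epsilon)\ge e^{\epsilon(x-\epsilon)}\Phi(-x)$. On $\F_n$, the alternative shifts the standard normal vector $(e_k,\ldots,e_n)$ by a vector of length $y$. The Neyman--Pearson lemma gives
\[
P_{k,\Delta}(\tau_m\le n)\le\Phi(y-x+\epsilon_m)\longrightarrow\Phi(t).
\]

(a) In view of (b), only a lower bound is needed. Since $\pi_k=1$, \eqref{forward} gives $a_k\ge1$, and so $Y_n\ge L_{k,n}$. Moreover,
\[
b_nP(T_m=n)\le E[Y_n;T_m\ge n]\le\sum_{j=1}^nE\big[(a_j-Y_{j-1})^+L_{j,n};T_m\ge j\big]=n.
\]
By Lemma \ref{L6}, $\log b_n\le x^2/2+4\log m$ for large $m$.

Now $\log L_{k,n}=u\zeta-u^2/2$, where $u=my/(m+k-1)$ and $\zeta$ is normal with mean $y$ and variance $1$ under $P_{k,\Delta}$. Hence $T_m\le n$ whenever
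\[
\zeta\ge x+\frac{(x-u)^2}{2u}+\frac{4\log m}u.
\]
We have $|x-u|\le|x-y|+yk/m=O(1)$, because $y\sim x\le c\,(1+m/k)^{1/2}$. By \eqref{xy}, the right-hand side of the last display is $x+o(1)$. Therefore
\[
P_{k,\Delta}(T_m\le n)\ge\Phi\big(y-x+o(1)\big)\longrightarrow\Phi(t).
\]
\prend

\end{document}
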